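# Multipartite Bound Information Beyond Bipartite Splittings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two of $n$ honest parties can distill a secret key, with the public help of the others, only if a key can be distilled across every bipartite splitting that separates them. For the distributions of Masanes and Acín this condition is also sufficient. We show that in general it is not, already for three bits and on an open set of distributions. Provided that at least one splitting is non-distillable, the condition is the only constraint relating the distillable splittings to the pairs that can obtain a key. In particular, for every $n\ge3$ there is bound information for which all splittings but one are distillable. We also give three tripartite distributions that yield a key together although no two of them do. When all splittings are distillable, we prove impossibility only for a prescribed finite number of realizations.

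## 1 Introduction

A key whose secrecy rests on no computational assumption must be extracted from correlations that the honest parties already hold. In the standard model [1, 2], these parties and an eavesdropper, Eve, receive many realizations of a known distribution. The parties process them by local operations and public communication (LOPC). Gisin and Wolf conjectured that some distributions cannot be created by LOPC and yet yield no key [3]. Such *bound information* was first found for three parties [4]. Masanes and Acín then placed it in an $n$-party family whose distillation properties they determined [5]. Its existence for two parties was proved recently [6].

To our knowledge, all earlier multipartite examples [4, 5, 7, 8] rest on one observation. If two parties can obtain a key with the help of the others, then every bipartite splitting that separates them is distillable. We call this the *splitting condition*. To show that no pair can obtain a key, one therefore finds a non-distillable splitting between every pair, which takes at least $\lceil\log_2 n\rceil$ splittings. The condition is sufficient for the family of [5]. It is also sufficient for three parties who know Eve's variable, where the key rate of a pair is the smaller of the rates across the two separating splittings [9].

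In this work we ask how far this agreement extends, and find that it fails almost completely. A single non-distillable splitting can prevent a key between every pair of parties, including pairs on the same side of it. Our main result, Theorem 5, determines all possible combinations of non-distillable splittings and key-sharing pairs, under the assumption that at least one splitting is non-distillable.

The mechanism has two steps. If two parties are independent given the data of a helper, then whatever they agree on is known to the helper. If moreover Eve can make the helper independent of the two, she can simulate the helper's data after any public discussion. Related ideas appear in the bound on keys hidden from a helper [2, 9], the auxiliary-receiver bounds of [10] and the simulatability condition of [11]. What we add is their combination, which uses a splitting that does not separate the two parties.

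We do not settle whether an $n$-partite key exists whenever *all* splittings are distillable, which is the converse of Lemma 1 of [5]. For that case we prove only a finite-copy obstruction (Theorem 6).

### 1.1 Examples

The following examples are constructed in Sections 4 and 5. Parties are *together*, or form a *group*, when they can process their data jointly and in secret. All parties cooperate.

**Example 1.** One of $n\ge3$ parties holds a random bit, and each of the others holds an independent noisy copy. Eve knows the sum of the copies. All splittings but one are distillable, and no pair can obtain a key.

**Example 2.** Choose any nonempty list of splittings. There is a distribution, with one bit per party, for which exactly these splittings are non-distillable and no pair can obtain a key.

**Example 3.** Two tripartite distributions of the family of [5] jointly satisfy the splitting condition for a pair of parties, but do not activate each other.

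**Example 4.** Three tripartite distributions yield a key when used together, while any two of them are jointly non-distillable.

## 2 Bipartite secret correlations

All alphabets are finite, logarithms are binary, and $h$ is the binary entropy. The secret-key rate $S(A:B\|E)$ is the largest number of common secret bits per realization that two parties can extract from $P(A,B,E)$ by LOPC. It satisfies [1, 2, 12]

$$H(A|E)-H(A|B)\ \le\ S(A:B\|E)\ \le\ \min_{E\to J} I(A:B|J). \tag{1}$$

The minimum runs over all channels acting on Eve's variable and is called the intrinsic information. The rate does not depend on whether Eve's information about the key is required to vanish in total or only per realization [13]. A distribution with a positive key rate cannot be created by LOPC.

## 3 Multipartite secret correlations

The parties $\mathcal A_1,\dots,\mathcal A_n$ and Eve hold $N$ independent realizations of $P(A_1,\dots,A_n,E)$. The *view* $V_i$ of $\mathcal A_i$ consists of $A_i^N$ and private random bits. In a protocol, each public message is a function of the sender's view and the earlier messages. We write $M$ for the transcript.

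The pair $\mathcal A_i,\mathcal A_j$ *can obtain a key* if protocols involving all $n$ parties give these two a key at a positive rate. The key has to be secret only from Eve. Since keys can be relayed with the one-time pad, this defines an equivalence relation on the parties. Following [5], $P$ is *non-distillable* if no pair can obtain a key. It has *bound information* if, in addition, it cannot be created by LOPC.

Our impossibility results establish a stronger property. We call a pair $\mathcal A_i,\mathcal A_j$ *blocked* if, for every $N$ and every protocol, Eve can generate from $(E^N,M)$ a variable $\tilde E$, containing $M$, given which $V_i$ and $V_j$ are independent.

A blocked pair cannot obtain even one secret bit. Indeed, let $K_i,K_j$ be their outputs, and let Eve draw $\hat K$ from the law of $K_j$ given $\tilde E$. Then $(K_i,\hat K)$ has the same law as $(K_i,K_j)$, so Eve guesses $K_i$ as well as $\mathcal A_j$ does. This remains true conditioned on any transcript.

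### 3.1 Bipartite splittings

A *splitting* divides the parties into two nonempty halves $\mathcal P$ and $\overline{\mathcal P}$. It is *distillable* if the halves, each together, have a positive key rate. It is *separable* if some channel $E\to J$ makes the halves independent given $J$. By (1), a separable splitting is not distillable. A splitting that is separable for several distributions is separable for their product.

The next lemma is standard.

**Lemma 1:** *For every protocol there are functions $f_{i,m}\ge0$ such that*

$$\Pr(v_1,\dots,v_n,e,m)=P^N(a_1,\dots,a_n,e)\prod_i f_{i,m}(v_i), \tag{2}$$

*where $a_i$ is the data contained in $v_i$. A pair that can obtain a key satisfies the splitting condition. A pair separated by a separable splitting is blocked.*

*Proof:* Let $f_{i,m}(v_i)$ be the probability of the random bits in $v_i$, times the indicator that the messages of $\mathcal A_i$ in $m$ are those prescribed by $v_i$. This gives (2).

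A protocol of the $n$ parties is also a protocol of the two halves of any splitting, which gives the second claim.

For a separable splitting, Eve applies her channel to each realization. Given $(J^N,M)$, expression (2) then factorizes between the halves. $\Box$

### 3.2 Parties on the same side of a splitting

**Lemma 2:** *Let $X$ and $Y$ be the variables held by the halves $\mathcal P$ and $\overline{\mathcal P}$. Suppose there are a channel $E\to J$ and a function $G$ of $J$ such that*

*(i) $X$ and $Y$ are independent given $J$;*

*(ii) the variables of the parties in $\mathcal P$ are mutually independent given $(Y,G)$.*

*Then every pair with at least one member in $\mathcal P$ is blocked. For a fixed $\mathcal P$, the hypotheses are preserved under products of distributions.*

*Proof:* Pairs that cross the splitting are blocked by Lemma 1. For pairs inside $\mathcal P$, fix a protocol and let $V_{\mathcal P}$ denote the views in $\mathcal P$. Eve generates $J^N$ and $G^N$. By (2) and (i), $V_{\mathcal P}$ and $Y^N$ are independent given $(J^N,M)$.

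Eve now draws $\hat Y$ from the conditional law of $Y^N$ given $(J^N,M)$. She can compute this law, because she knows the protocol. By the independence just noted,

$$(V_{\mathcal P},J^N,M,\hat Y)\quad\text{and}\quad(V_{\mathcal P},J^N,M,Y^N)\quad\text{have the same law.} \tag{3}$$

On the other hand, (2) shows that the law of $(V_{\mathcal P},Y^N,G^N,M)$ has the form

$$P^N(x,y,g)\,u_m(y)\prod_{\mathcal A_i\in\mathcal P}f_{i,m}(v_i),$$

where $u_m$ comes from summing over the random bits of $\overline{\mathcal P}$. By (ii), for fixed $(y,g,m)$ this is a product over the parties in $\mathcal P$. Their views are therefore mutually independent given $(Y^N,G^N,M)$. By (3), they are also mutually independent given

$$\tilde E=(\hat Y,G^N,M).$$

For a product of distributions, apply the respective channels to the factors. $\Box$

Note that Eve uses $J^N$ to produce $\hat Y$ and then discards it. Given $J^N$, the parties in $\mathcal P$ may be strongly correlated. Note also that her attack depends on the transcript and acts on all realizations jointly.

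The argument has a quantitative form, which reduces to the upper bound in (1) when the third set below is empty.

**Lemma 3:** *Divide the parties into three sets holding $X_1$, $X_2$ and $Y$. For every channel $E\to J$ and every function $G$ of $J$, the key rate between a party of the first set and a party of the second is at most*

$$I(X_1X_2:Y|J)+I(X_1:X_2|Y,G). \tag{4}$$

*Proof:* Let $U_1,U_2,U_3$ be the views of the three sets, and let $K_1,K_2$ be the two outputs. Then

$$\begin{aligned}H(K_1|E^NM)&\le H(K_1|J^NM)\\&\le I(K_1:U_3|J^NM)+H(K_1|U_3G^NM)\\&\le I(U_1U_2:U_3|J^NM)+I(U_1:U_2|U_3G^NM)+H(K_1|K_2).\end{aligned}$$

A conditional mutual information does not increase when one conditions further on a function of one argument and the existing condition. Applying this to each message removes $M$ from both terms. Their sum is thus at most $N$ times (4). By Fano's inequality, $H(K_1|K_2)=o(N)$. $\Box$

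## 4 A family of multipartite probability distributions

### 4.1 Notation and definitions

Each party now holds one bit. We write $x$ for the string of all $n$ bits and $\bar x$ for its complement. A non-constant string $s$ also labels the splitting between its zeros and its ones, so $s$ and $\bar s$ label the same splitting.

We consider distributions in which each value of $E$ is of one of two kinds. An *exact* value determines $x$. An *ambiguous* value leaves two equally likely strings, $x$ and $\bar x$. Up to normalization, and up to merging values of $E$ with the same meaning, such a distribution reads

| $A_1\dots A_n$ | $E$ | weight |
|---|---|---|
| $x$ | "$x$ or $\bar x$" | $\phi(x)$ |
| $x$ | $x$ | $w(x)-\phi(x)$ |

with $0\le\phi\le w$ and $\phi(x)=\phi(\bar x)$. We denote it by $(w,\phi)$ and set

$$\Omega(x)=\sqrt{w(x)w(\bar x)}.$$

The family of [5] is the special case in which $w(x)=w(\bar x)$, $\phi=w$ on the two constant strings, and $\phi=0$ elsewhere.

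Two members can be *multiplied*. The parties take one realization of $(w,\phi)$ and one of $(w',\phi')$. Each party announces whether its two bits are equal, and they keep the result if all say yes. Eve remains uncertain only if both her values are ambiguous, so the result is $(ww',\phi\phi')$.

### 4.2 Bipartitions

The following lemma extends Lemma 3 of [5] by the same methods. For two parties, see also [14].

**Lemma 4:** *Consider the distribution $(w,\phi)$.*

*(a) Suppose some $x$ satisfies $\phi(x)>\Omega(x\oplus s)$ for all $s$ with $s_i\ne s_j$. Then $\mathcal A_i,\mathcal A_j$ can obtain a key.*

*(b) The splitting $s$ is distillable if $\phi(x)>\Omega(x\oplus s)$ for some $x$. Otherwise it is separable.*

*Proof:* Part (a) is proved in the Appendix.

For (b), suppose such an $x$ exists. Each half announces whether its bits coincide with those of one of $x,\bar x$, without saying which. When both say yes, the surviving strings are

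$$x,\quad\bar x,\quad x\oplus s,\quad\bar x\oplus s. \tag{5}$$

They form a two-party member of the family, to which (a) applies.

Now suppose no such $x$ exists. The strings fall into disjoint quadruples (5), each of which is a product set across the splitting. For each quadruple, the intervals

$$[\phi(x)^2,\ \Omega(x)^2]\quad\text{and}\quad[\phi(x\oplus s)^2,\ \Omega(x\oplus s)^2]$$

intersect. Hence there are weights $q$ on the quadruple with $\phi\le q\le w$ and

$$q(x)q(\bar x)=q(x\oplus s)q(\bar x\oplus s).$$

Eve replaces every ambiguous value by the name of its quadruple. She does the same with a part $q(y)-\phi(y)$ of the weight of each exact value $y$, and otherwise keeps $y$. Given the name of a quadruple, the weights form a $2\times2$ matrix of rank one. Given any other output, the string is fixed. In both cases the halves are independent. $\Box$

In the family of [5], only the constant strings have $\phi>0$. Parts (a) and (b) then show that the splitting condition is sufficient. A non-distillable member of that family therefore has non-distillable splittings that separate all pairs, and there must be at least $\lceil\log_2n\rceil$ of them.

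### 4.3 Splittings and pairs

**Theorem 5:** *Let $\sim$ be an equivalence relation on the $n$ parties, and let $\mathcal N$ be a nonempty set of splittings. The following are equivalent.*

*(a) For some distribution, the non-distillable splittings are exactly those in $\mathcal N$, and the pairs that can obtain a key are exactly the equivalent ones.*

*(b) No splitting in $\mathcal N$ separates two equivalent parties.*

*When (b) holds, one bit per party suffices. The distribution can be chosen so that all splittings in $\mathcal N$ are separable and all inequivalent pairs are blocked.*

*Proof:* By Lemma 1, (a) implies (b).

Assume (b), and let $k\ge2$ be the number of equivalence classes. We first treat each class as a single party, so that $\mathcal N$ is a set of splittings of $k$ parties. Fix one splitting $\mathcal P,\overline{\mathcal P}$ in $\mathcal N$. Choose a spanning tree $T$ on the $k$ parties all of whose edges join $\mathcal P$ to $\overline{\mathcal P}$. Define

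$$w(x)=\prod_{\{i,j\}\in T}2^{\,x_i\oplus x_j},\qquad \phi(x)=\begin{cases}2&\text{if $x$ is non-constant and its splitting is not in }\mathcal N,\\ 1&\text{otherwise.}\end{cases}$$

Since $T$ is connected, $w=1$ on the constant strings and $w\ge2$ on all others. Thus $\phi\le w$. Also $\Omega=w$.

If $s\notin\mathcal N$, then $\phi(s)=2>1=w(s\oplus s)$, so $s$ is distillable by Lemma 4.

Let $s\in\mathcal N$. For $x\in\{s,\bar s\}$ we have $\phi(x)=1=w(x\oplus s)$. For every other $x$ we have $\phi(x)\le2\le w(x\oplus s)$. So $s$ is separable.

In particular, $\mathcal P,\overline{\mathcal P}$ is separable, which is hypothesis (i) of Lemma 2. No edge of $T$ lies inside $\mathcal P$. Once the bits of $\overline{\mathcal P}$ are fixed, $w$ is therefore a product over the parties in $\mathcal P$. This is hypothesis (ii), with $G$ constant. The same holds with the halves exchanged, so all pairs of classes are blocked.

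Finally, give each of the original parties the bit of its class. Any protocol of the $n$ parties can be run by the $k$ classes, so inequivalent pairs remain blocked. Two equivalent parties hold the same bit, and $H(A_i|E)>0$ because $\phi>0$. By (1) they can obtain a key. It follows that every splitting that cuts a class is distillable, and by (b) none of these is in $\mathcal N$. $\Box$

Example 2 is the case in which every class is a single party. If larger alphabets are allowed, we can treat many realizations as one. The rates across all splittings outside $\mathcal N$ then become as large as desired, and all pairs remain blocked.

### 4.4 When all splittings are distillable

Theorem 5 excludes $\mathcal N=\emptyset$. For this case we have a weaker result, similar in spirit to the finite-copy results for entanglement in [15].

**Theorem 6:** *For every $N_0$ there is a distribution of three bits, depending on $N_0$, with the following properties. All three splittings are distillable. After any protocol on $N\le N_0$ realizations, Eve can make the views of any chosen pair conditionally independent.*

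*Proof:* Set $\eta=1/(16N_0^2)$ and $\epsilon=2\eta$. Let $w=\eta$ on the constant strings, $w=1$ on the others, and $\phi=\epsilon w$. Every splitting $s$ has $\phi(s)=2\eta>\Omega(000)$ and is therefore distillable.

By symmetry, consider the pair $\mathcal A_1,\mathcal A_2$. Fix a transcript. Write $x=(a,b,c)$ for the three $N$-bit strings, and $w^N(x)$ for the product of the weights of the $N$ realizations. Let $u(c)$ be the factor of $\mathcal A_3$ in (2), summed over its random bits. The factors of $\mathcal A_1$ and $\mathcal A_2$ preserve independence, so we omit them. The total weight of $(a,b)$ is then

$$\kappa(a,b)=\sum_c u(c)\,w^N(a,b,c).$$

Eve knows all the bits in a part $(1-\epsilon)^N\kappa(a,b)$ of this weight.

Let $e$ be a value of $E^N$ that is ambiguous on a nonempty set $S$ of realizations. Each triple $x$ consistent with $e$ has weight

$$\mu_e(x)=\epsilon^{|S|}(1-\epsilon)^{N-|S|}\,u(c)\,w^N(x),$$

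and we set $\mu_e=0$ on the other triples. Consider the product function

$$Q_e(a,b)=\Big(\sum_{b',c}\sqrt{\mu_e(a,b',c)}\Big)\Big(\sum_{a',c'}\sqrt{\mu_e(a',b,c')}\Big).$$

The terms in which the two triples coincide give the actual weight of $(a,b,e)$. Let $D_e(a,b)\ge0$ be the sum of the remaining terms. It suffices to show that

$$\sum_eD_e(a,b)\le(1-\epsilon)^N\kappa(a,b). \tag{6}$$

Indeed, when Eve knows all the bits, she can then output $e$ with weight $D_e(a,b)$, and output $(a,b)$ otherwise. When she is uncertain, she keeps her value. The weight function associated with each output is either a product $Q_e$ or a point mass.

The terms on the left of (6) are indexed by $S$, a nonempty set $y\subseteq S$ and a string $c$. The two triples are $(a,b\oplus y,c)$ and $(a\oplus y,b,c\oplus y)$, and they have the same value of $w^N$. Moreover,

$$w^N(a,b\oplus y,c)^2\le\eta^{-|y|}\,w^N(a,b,c)\,w^N(a,b,c\oplus y).$$

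To see this, compare the two sides realization by realization. Outside $y$ the factors agree. At a position $r\in y$, the left factor is at most $1$, and at most one of $(a_r,b_r,0)$ and $(a_r,b_r,1)$ is constant.

The sum over $S\supseteq y$ contributes $\epsilon^{|y|}$. Applying Cauchy–Schwarz to the sum over $c$ gives

$$\sum_eD_e(a,b)\le\kappa(a,b)\sum_{y\ne\emptyset}\Big(\frac{\epsilon}{\sqrt\eta}\Big)^{|y|}=\kappa(a,b)\Big[\Big(1+\frac1{2N_0}\Big)^N-1\Big].$$

The bracket is less than $0.65$, while $(1-\epsilon)^N\ge7/8$. This proves (6). $\Box$

## 5 Bound information

### 5.1 Bound information with one non-distillable splitting

Example 1 is a version of Maurer's satellite scenario [1] in which the satellite is an honest party. Let $A_n$ be a uniform bit. Let $A_1,\dots,A_{n-1}$ be copies of it, each flipped independently with probability $p$. Eve holds the integer

$$E=A_1+\dots+A_{n-1}.$$

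**Theorem 7:** *Let $n\ge3$ and $0<p<1/2$, and divide the parties into at least two groups. If $\mathcal A_n$ is alone in its group, every pair of groups is blocked. Otherwise all the groups can obtain a common key. In particular, the distribution has bound information and exactly one non-distillable splitting.*

*Proof:* The joint probability of the bits depends on $A_1,\dots,A_{n-1}$ only through their sum. These bits are therefore independent of $A_n$ given $E$. They are also mutually independent given $A_n$. If $\mathcal A_n$ is alone, Lemma 2 applies to the groups, with $Y=A_n$, $J=E$ and $G$ constant.

Now suppose $\mathcal A_n$ is together with $\mathcal A_1$, and let $\mathcal A_i$ belong to another group. All parties except these three publish their bits. The group of $\mathcal A_n$ keeps only the realizations with $A_1\ne A_n$. By further random discarding, it makes $A_n$ uniform given the published bits.

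In the remaining realizations, Eve's knowledge amounts to $A_1+A_i$. With probability $1-p$ we have $A_i=A_n$, and this sum equals $1$ whatever their common value is. Otherwise Eve learns both bits. This is a two-party member of our family with $\phi(00)=1-p>p=\Omega(01)$, so it yields a key by Lemma 4.

The group of $\mathcal A_n$ thus obtains a key with every other group, and can distribute a common key with the one-time pad. Since some splitting is distillable, the distribution cannot be created by LOPC. $\Box$

For $n=3$ and $p=1/10$, this protocol and (1) give a rate of at least

$$0.1\,\big(0.9-h(0.1)\big)>0.04 \tag{7}$$

across each of the two splittings that separate $\mathcal A_1$ from $\mathcal A_2$. The bound (4) on the rate of this pair is zero.

Although Lemma 2 requires exact conditional independences, the effect survives arbitrary small perturbations of a suitable distribution.

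**Theorem 8:** *Among the distributions of three bits and a nine-valued $E$, there is a nonempty open set on which all pairs are blocked and both splittings that separate $\mathcal A_1$ from $\mathcal A_2$ are distillable.*

*Proof:* Start from the bits of Theorem 7 with $n=3$ and $p=1/10$. Record $j=A_1+A_2$, and then flip $A_1$ and $A_2$ independently with a small probability $\tau>0$. Let $q_j(x)$ be the joint probability of $j$ and the final string $x$. Each $q_j$ is strictly positive and factorizes between $(A_1,A_2)$ and $A_3$. Under $q_0+q_1+q_2$, the bits $A_1$ and $A_2$ are independent given $A_3$.

For $y\in\{0,1\}^3$, let $r_y$ be the law of $y$ after each bit is flipped independently with probability $1/4$. These eight product distributions are strictly positive and linearly independent. Define eleven functions $\pi_\ell$ by

$$\pi_j=(1-\tau)q_j\quad(j=0,1,2),\qquad\pi_y=\frac\tau8\,r_y\quad(y\in\{0,1\}^3).$$

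Let $P_\tau$ be the distribution in which $x$ has law $\sum_\ell\pi_\ell$, Eve receives a symbol $*$ with joint probability $(1-\tau)\pi_1(x)$, and otherwise she receives $x$.

As $\tau\to0$, this tends to the original bits, with Eve receiving $*$ exactly when $A_1\ne A_2$. The estimate (7) holds for that limit, and the entropies in it are continuous. Fix $\tau$ so small that both splittings are distillable on a neighbourhood of $P_\tau$.

Let $P'$ be close to $P_\tau$. Keep $\pi'_j=\pi_j$, and choose $\pi'_y=c_yr_y$ so that $\sum_\ell\pi'_\ell$ is the law of $x$ under $P'$. The coefficients $c_y$ are unique and close to $\tau/8$. Set $\Lambda(\ell|*)=\delta_{\ell,1}$, and define the other entries of $\Lambda$ by

$$\sum_{e\in\{0,1\}^3}\Lambda(\ell|e)\,P'(x,e)=\pi'_\ell(x)-\delta_{\ell,1}P'(x,*)\qquad\text{for all }x. \tag{8}$$

At $P'=P_\tau$, the $8\times8$ matrix on the left is diagonal with positive entries, and the right side is strictly positive. For nearby $P'$ the solution is therefore unique and positive. Summing (8) over $\ell$ and using uniqueness gives $\sum_\ell\Lambda(\ell|e)=1$.

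Thus $\Lambda$ is a channel $E\to J$ with $\Pr(x,J=\ell)=\pi'_\ell(x)$. Let $G$ merge the values $0,1,2$ of $J$ and keep the others. Lemma 2 now applies with $Y=A_3$. $\Box$

### 5.2 Activation can fail

We return to the tripartite family of [5]. Write $\Omega_0>0$ for the weight of each constant string, and $\Omega_i$ for the weight of each string in which $\mathcal A_i$ disagrees with the other two parties. The splitting that isolates $\mathcal A_i$ is distillable exactly when $\Omega_i<\Omega_0$.

In [4, 5], following the quantum construction of [16], bound information is activated by combining distributions that are distillable across different splittings. This does not always work.

**Theorem 9:** *Consider tripartite members of the family of [5] with $\Omega_3\ge\Omega_0$.*

*(a) If each of finitely many such distributions satisfies $\Omega_1\Omega_2\ge\Omega_0^2$, then all pairs are blocked for their product.*

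*(b) One such distribution and its image under the exchange of $\mathcal A_1$ and $\mathcal A_2$ are jointly distillable if, and only if, $\Omega_1\Omega_2<\Omega_0^2$.*

*Proof:* For (a), it suffices to check the hypotheses of Lemma 2 for one factor, with $Y=A_3$. Put $t=\Omega_1/\Omega_0>0$ and

$$q(x)=\Omega_0\;t^{\,x_1\oplus x_3}\;t^{-(x_2\oplus x_3)}.$$

On the four types of strings, $q$ takes the values $\Omega_0$, $\Omega_1$, $\Omega_0^2/\Omega_1$ and $\Omega_0$. Hence $\phi\le q\le w$. Eve can therefore produce a variable $G$ that equals $*$ with weight $q(x)$ and equals $x$ otherwise. The form of $q$ gives hypothesis (ii).

Let $J=*$ when $G=*$ and $x_1=x_2$. In all other cases Eve knows $x$, and we let $J=(G,x)$. Given $J=*$, the string is uniform on $\{00,11\}\times\{0,1\}$. This gives hypothesis (i).

The "only if" part of (b) follows from (a). For the "if" part, multiply the two distributions. The result has $\phi(000)=\Omega_0^2$ and $\Omega(100)=\Omega(010)=\Omega_1\Omega_2$, so Lemma 4(a) applies. $\Box$

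For Example 3, let $P$ have weights

$$(\Omega_0,\Omega_1,\Omega_2,\Omega_3)=(1,\tfrac12,2,1),$$

and let $P'$ be its image under the exchange of $\mathcal A_1$ and $\mathcal A_2$. Their product is distillable across both splittings that separate $\mathcal A_1$ from $\mathcal A_2$, and all its pairs are blocked.

### 5.3 Activation can require three distributions

Let $P''$ have $w=\phi=1$ on the constant strings. On the other strings let $\phi=0$, with $w=1/2$ when the string has a single one and $w=2$ when it has two. This is a classical counterpart of a three-qubit state of [17]. Since $\Omega=1$ everywhere, all three of its splittings are separable by Lemma 4.

**Theorem 10:** *For the product of any two of $P,P',P''$, all pairs are blocked. With all three distributions, $\mathcal A_1$ and $\mathcal A_2$ can obtain a key.*

*Proof:* Theorem 9 covers $P$ and $P'$. The splittings that isolate $\mathcal A_2$ and $\mathcal A_3$ are separable for both $P$ and $P''$, so Lemma 1 covers these two. The case of $P'$ and $P''$ is symmetric.

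To obtain the key, first multiply $P$ and $P''$. The result has $\phi=1$ on the constant strings, $\phi=0$ elsewhere, and the weights

| $x$ | 000 | 111 | 100 | 011 | 010 | 101 | 001 | 110 |
|---|---|---|---|---|---|---|---|---|
| $w(x)$ | 1 | 1 | 1/4 | 1 | 1 | 4 | 1/2 | 2 |

Take two realizations of it. Each of $\mathcal A_1$ and $\mathcal A_3$ rejects if both its bits are $0$, and otherwise outputs their AND. Party $\mathcal A_2$ rejects if both its bits are $1$, and otherwise outputs their OR. The relevant outputs arise as follows, with each pair of inputs occurring in both orders.

| output | inputs | weight |
|---|---|---|
| 111 | {111, 101} | 8 |
| 000 | {000, 101}, {001, 100} | 8 + 1/4 |
| 100 | {100, 101} | 2 |
| 011 | {011, 101}, {001, 111} | 9 |
| 101 | 101 twice | 16 |
| 010 | {010, 101}, {001, 110}, {000, 111}, {100, 011} | 25/2 |

Suppose one of Eve's values is ambiguous and the other is $101$. Then the outputs $000$ and $111$ are equally likely. In every other accepted case her values determine the output. The result is therefore a member of our family with

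$$\phi(000)=8,\qquad\Omega(100)=\sqrt{18},\qquad\Omega(010)=\sqrt{200}.$$

The same procedure applied to $P'$ and $P''$, with the roles of $\mathcal A_1$ and $\mathcal A_2$ exchanged, interchanges the last two numbers. Multiplying the two results gives

$$\phi(000)=64>60=\Omega(100)=\Omega(010).$$

By Lemma 4(a), $\mathcal A_1$ and $\mathcal A_2$ can obtain a key. $\Box$

This is Example 4. It could not be established from separable splittings alone. If every two of three tripartite distributions have two separable splittings in common, then all three have two in common, and their product is non-distillable.

## 6 Conclusions

For the distributions of [5], the distillable splittings determine which pairs can obtain a key. We have shown that this already fails for a product of two of them. In general, once one splitting is non-distillable, the splittings impose nothing on the pairs beyond the splitting condition. The number of non-distillable splittings needed for $n$-party bound information thus drops from $\lceil\log_2n\rceil$ in that family to at most one.

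Whether it can drop to zero remains open. Lemma 2 needs one separable splitting, and the distribution in Theorem 6 depends on the number of realizations. A concrete test case is the product of the three members of the family of [5] obtained by permuting the parties in $(\Omega_0,\Omega_1,\Omega_2,\Omega_3)=(1,\frac12,2,2)$. All splittings of this product are distillable, and by Theorem 9 no two of its factors yield a key.

A blocked pair also has a quantum analogue: two parties who remain unentangled whatever a helper measures on arbitrarily many copies. That notion is closely related to entanglement annihilation and tensor-stable positive maps [18]. Our proof lets Eve resample the helper's classical data, and it does not carry over to that setting.

## Appendix: Repeated code protocol

We prove Lemma 4(a) with a variant of the protocol of [1, 5]. Each party first adds its entry of $x$ to its bit, so we may assume $x=0\dots0$.

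Multiplying the distribution by a copy in which all parties have complemented their bits gives $(\Omega^2,\phi^2)$. Multiplying $L$ copies of this gives $(\Omega^{2L},\phi^{2L})$. For fixed $L$ the procedure succeeds with positive probability, and different blocks are independent.

Let $Z=\sum_y\Omega(y)^{2L}$. In an accepted block, Eve's uncertainty satisfies

$$H(A_i|E)\ge\phi(0)^{2L}/Z.$$

By hypothesis there is $\theta<1$ with $\Omega(s)\le\theta\,\phi(0)$ whenever $s_i\ne s_j$. The probability $\delta$ that $A_i\ne A_j$ therefore satisfies

$$\delta=\frac1Z\sum_{s_i\ne s_j}\Omega(s)^{2L}\le2^n\theta^{2L}\,\frac{\phi(0)^{2L}}Z.$$

If $\delta=0$, then $H(A_i|A_j)=0$. Otherwise $\log(1/\delta)=O(L)$, and

$$H(A_i|A_j)\le h(\delta)\le\delta\log(e/\delta)=O\big(L\theta^{2L}\big)\,\frac{\phi(0)^{2L}}Z.$$

For large $L$ we thus have $H(A_i|E)>H(A_i|A_j)$, and (1) gives a positive key rate. $\Box$
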